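# Counterfactual Learning to Rank with Submodular Utilities: The Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual learning to rank can train a query autocompletion system to improve on the queries its users write, but its guarantees rely on utilities that add over documents. Block et al. asked what happens for submodular utilities. We answer this question in the position-based click model with known propensities. The utility is a known monotone submodular function of curvature at most $\kappa$, and the propensities that candidate queries give a relevant document differ by a factor of at most $B$.

A concave objective over mixtures of rankers attains the fraction
$$1-\kappa\,\frac{\sqrt B-1}{\sqrt B+1}$$
of the best utility in a finite class, up to an additive error that vanishes at a rate independent of list length. This fraction is optimal for every log-convex, non-summable propensity curve tending to zero, such as $1/k$. In the worst case, any larger fraction requires a number of sessions exponential in the expected number of clicks per session. For learners that must return a single ranker and succeed with high probability, the optimal fraction is $1-\kappa(B-1)/(B+1)$.

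We also determine the cost of near-optimality for bounded utilities. With $s$ relevant documents and worst-case propensities, it is exponential in $s$, with a base that tends to $4B-3$ as the allowed regret shrinks. For sums of concave functions of additive scores, and the curves above, the minimax regret from $n$ sessions is $n^{-1/(2B)+o(1)}$.

## 1 Introduction

A query autocompletion (QAC) system turns a partially typed query into a list of suggestions. Block et al. [5] proposed judging each suggestion by the documents it retrieves, and showed how to optimize this downstream utility from position-biased clicks. Such a system can do better than the users whose queries were logged. Their argument, like most of counterfactual learning to rank, needs utility to be a sum over documents, so that clicks can be reweighted one at a time. Many utilities instead have diminishing returns: a second document on a topic is worth less than the first. The extension to submodular utilities is the question left open in [5].

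We resolve it under the bounded-ratio assumption of [5], which says that the propensities of any two candidate queries differ by a factor of at most $B$ on relevant documents. Throughout, positions are observed independently with known probabilities, the utility function is known, and the class $\mathcal F$ of rankers is finite.

The difficulty is that a better query exposes more relevant documents than a typical logged session does. The log may not reveal whether the additional documents repeat what the user has already seen. Choosing well nevertheless turns out to be easier than evaluating well. If many candidates all promise large gains, they must promote overlapping documents, and a suitable mixture collects part of the gain of whichever candidate is best.

Our contributions are as follows.

- **An algorithm.** For monotone submodular utilities of curvature at most $\kappa$, normalized in second moment, a concave objective attains the fraction $\rho=1-\kappa\frac{\sqrt B-1}{\sqrt B+1}$ of the best utility in $\mathcal F$. The additive error is $O(B\sqrt{\log|\mathcal F|/n})$. A linear objective attains $\rho_1=1-\kappa\frac{B-1}{B+1}$ with a single ranker (Theorem 9).
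- **A matching lower bound.** Both fractions are optimal, the second among high-probability guarantees, for every log-convex, non-summable propensity curve tending to zero. Improving either takes $e^{\Omega(L)}$ sessions in the worst case, where $L$ bounds the expected number of clicks in a session (Theorem 10). Thus any positive curvature rules out consistency that is uniform in list length.
- **The cost of near-optimality.** For bounded utilities, $s$ relevant documents and worst-case propensities, the base of the exponential sample complexity tends to $4B-3$ as the regret tolerance shrinks (Theorem 11). For bounded sums of concave functions of additive scores, and the curves above, uniform consistency returns, with optimal exponent $1/(2B)$ (Theorem 12).

After surveying related work, we set up the model and develop the estimators. We then state the main upper and lower bounds, followed by the results on near-optimality. Appendix A contains all proofs.

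### 1.1 Related Work

**Counterfactual ranking:** Inverse propensity scoring (IPS) gives consistent learning for additive metrics [10, 1], and [5] carried it over to QAC. Off-policy evaluation of lists commonly assumes additive rewards as well [21, 11]. Oosterhuis [16] identifies click models that admit no unbiased estimator of the usual form, with the metric kept additive. Our obstruction arises in the simplest click model and comes from the metric. Luo et al. [12] obtain minimax ratios for average precision from subsampled positives, a metric determined by item and pair probabilities. We know of no earlier determination of what position-biased logs allow for general submodular utilities.

**Submodular utilities:** These are standard models of diversity [2], and have been studied in online ranking, where the learner can try out its own lists [23, 19]. Balcan and Harvey [3] and Balkanski et al. [4] prove hardness when the function is unknown. Here the function is known and its argument is partly hidden. Our hard utilities use the matroid construction of [3], with parameters chosen so that a soft-covering argument in the style of Wyner [22] also applies. Curvature is due to [7], and splitting off an additive part is standard [20]. The usefulness of randomized decisions under ambiguity is familiar from Manski [13].

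**Estimation from thinned samples:** Unbiased inversion of subsampling goes back at least to Goodman [9]. Estimating the probability of at least one click is closely related to lossy population recovery [15, 17] and to predicting unseen species [18, 8]. Those works treat particular functionals. We borrow their use of duality and complex analysis for Theorems 11 and 12.

## 2 Problem Setup

There is a space of contexts $\mathcal X$, a finite set of documents $\mathcal A$, and a finite set $Q(x)$ of candidate queries for each context.

**Definition 1.** A fixed, known document ranker assigns distinct ranks $\operatorname{rank}_q(a)$ to the documents returned by query $q$, and rank $\infty$ to the rest. A known *propensity curve* gives the probability $p_k\in[0,1]$ of observing rank $k$, with $p_\infty=0$. We write $p^q_a=p_{\operatorname{rank}_q(a)}$.

A user has a set $R\subseteq\mathcal A$ of relevant documents. Under query $q$, she observes each document $a$ independently with probability $p^q_a$, and clicks the observed members of $R$.

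**Definition 2.** The value of a set of clicks in context $x$ is given by a known monotone submodular function $f=f_x$ with $f(\emptyset)=0$. It has *curvature* at most $\kappa\in[0,1]$ if
$$f(\mathcal A)-f(\mathcal A\setminus\{a\})\ge(1-\kappa)f(\{a\})\quad\text{for all }a.$$
It is *bounded* if $f\le1$.

Additive utilities have $\kappa=0$, while $\kappa=1$ imposes no restriction. The multilinear extension of $f$ on $R$ is the polynomial
$$F_R(y)=\sum_{T\subseteq R}f(T)\prod_{a\in T}y_a\prod_{a\in R\setminus T}(1-y_a).$$
The user's expected utility under query $q$ is $F_R(p^q)$.

**Definition 3.** A *query ranker* $S$ maps each context $x$ to a distribution on $Q(x)$. Its utility is
$$U(S)=\mathbb E_{x,R}\,\mathbb E_{q\sim S(x)}F_R(p^q).$$
For a finite class $\mathcal F$ with $|\mathcal F|\ge2$, let $S^*$ maximize $U$ over $\mathcal F$, and put $U^*=U(S^*)$. The *regret* of $S$ is $U^*-U(S)$.

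A ranked list of suggestions with normalized position weights defines such a distribution, so $U$ covers position-weighted utility as in [5]. A *mixture* $\lambda$ of members of $\mathcal F$ is also a query ranker, and $U$ is linear in $\lambda$.

## 3 Submodular Utilities with Partial Information

The learner never sees $R$. It sees only the clicks made under the query that the user issued.

**Definition 4.** Sessions $(x_i,\bar q_i,R_i)$, $i\le n$, are drawn independently from an unknown distribution, with $\bar q_i\in Q(x_i)$. The log records $(x_i,\bar q_i,C_i)$, where $C_i$ is the set of clicks under $\bar q_i$.

This differs from the model of [5] in three ways. Users who share a context may have different relevant sets. A session may contain several clicks, without which diminishing returns would play no role. Sessions with no clicks are also recorded.

**Assumption 5.** For a known $B>1$, almost surely
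$$p_a^q\le B\,p_a^{q'}\quad\text{for all }q,q'\in Q(x)\text{ and }a\in R.$$
Moreover, $\mathbb E f_x(C)^2\le1$.

The first condition is the bounded-ratio assumption of [5]. The second fixes the scale, and holds for every bounded utility. Assumption 5 is in force in all results below, including the lower bounds. We delete from $R$ any document that has propensity zero under all candidates.

**Definition 6.** A problem has *load* at most $L$ if almost surely $\sum_{a\in R}p_a^q\le L$ for all $q\in Q(x)$. A propensity curve is *regular* if $p_k>0$, $p_k\to0$, the ratio $p_{k+1}/p_k$ is nondecreasing, and $\sum_kp_k=\infty$.

The curves $p_k=k^{-\eta}$ for $0<\eta\le1$ and $p_k=1/\log_2(1+k)$ are regular.

## 4 Counterfactual Utility Estimation

We begin with the classical unbiased estimator, which evaluates the multilinear extension at the propensity ratios.

**Proposition 7.** Suppose utilities are bounded, the load is at most $L$, and $|R|\le s$. Then $\hat u(q)=F_C\big((p_a^q/p_a^{\bar q})_{a\in C}\big)$ is unbiased for $F_R(p^q)$ given the session, and
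$$\mathbb E\,\hat u(q)^2\le V:=\min\{e^{4(B-1)L},\,(4B-3)^s\}.$$
Maximizing a clipped average of these estimates gives expected regret at most $5\sqrt{V\log|\mathcal F|/n}$.

Since $L\le\sum_kp_k$, bounded utilities can be learned uniformly in list length when the curve is summable. For regular curves $V$ can be arbitrarily large. We therefore estimate simpler quantities that still let us compare rankers.

Write $f=w+g$, where $w$ is additive with weights $w_a=f(\mathcal A)-f(\mathcal A\setminus\{a\})$. Let
$$\underline p_a=\min_{q\in Q(x)}p_a^q,\qquad p_a^S=\mathbb E_{q\sim S(x)}\,p_a^q.$$
The *lift* that $S$ gives a relevant document is
$$t_a^S=\frac{p_a^S/\underline p_a-1}{B-1}\in[0,1].$$
Form $C^0\subseteq C$ by keeping each click independently with probability $\underline p_a/p_a^{\bar q}$, and define
$$\hat w(S)=\sum_{a\in C}w_a\frac{p_a^S}{p_a^{\bar q}},\qquad \hat m_a=g(C^0)-g(C^0\setminus\{a\}).$$
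Here $\hat w$ is ordinary IPS for the additive part, and $\hat m_a$ is the leave-one-out value of a click for the remainder.

**Proposition 8.** Suppose utilities have curvature at most $\kappa$. For all query rankers $S,S'$ and all $\alpha\in[0,1]$,
$$U(S')-\big(1-\kappa(1-\alpha)\big)U(S)\ \ge\ \mathbb E\Big[\hat w(S')-\hat w(S)+\sum_{a\in C}\hat m_a\Big(1-\alpha-(B-1)\,t_a^S\,(\alpha-t_a^{S'})_+\Big)\Big].$$

The quantity inside the expectation can be computed from one logged session. It penalizes $S'$ for giving little lift to valuable documents that $S$ promotes.

## 5 Generalization Under Partial Information

Let $\theta=2/(1+\sqrt B)$. Our learner returns a mixture $\hat\lambda$ over $\mathcal F$ that maximizes
$$\frac1n\sum_{i=1}^n\Big[\hat w_i(\lambda)-\frac{B-1}2\sum_{a\in C_i}\hat m_{ia}\,(\theta-t_{ia}^\lambda)_+^2\Big].\tag{1}$$
This objective is concave. Its linearization is a weighted IPS objective, so each Frank–Wolfe step is an additive counterfactual learning problem. If a single ranker is required, we return a maximizer $\hat S\in\mathcal F$ of
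$$\frac1n\sum_{i=1}^n\Big[\hat w_i(S)+\frac{B-1}{B+1}\sum_{a\in C_i}\hat m_{ia}\,t_{ia}^S\Big].\tag{2}$$
Neither learner takes $\kappa$ as input, and both reduce to IPS for additive utilities. Put
$$\rho=1-\kappa\frac{\sqrt B-1}{\sqrt B+1},\qquad \rho_1=1-\kappa\frac{B-1}{B+1}.$$

**Theorem 9.** Suppose utilities have curvature at most $\kappa$. For any propensity curve and any load, both $\mathbb E\big(\rho U^*-U(\hat\lambda)\big)_+$ and $\mathbb E\big(\rho_1U^*-U(\hat S)\big)_+$ are at most
$$5(B-1)\sqrt{\frac{\log|\mathcal F|}{n}}.$$

For $B=9$ and $\kappa=1$, the mixture secures one half of the optimum and the single ranker secures one fifth. The next theorem shows that neither constant can be raised. Its learners may be randomized, have unlimited computation, and know everything except the distribution of $R$.

**Theorem 10.** Fix a regular curve, $B>1$, $\kappa\in(0,1]$ and $\varepsilon>0$. There are positive constants $c,L_0,N$ such that the following holds for all $L\ge L_0$ and $n\le e^{cL}$. Consider problems with one context, load at most $L$, curvature at most $\kappa$, $|\mathcal F|\le N$ and $U^*\ge1/(2B)$.

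1. For every learner, even one that returns an arbitrary query ranker, some such problem has expected utility at most $(\rho+\varepsilon)U^*$.
2. For every learner that returns a member of $\mathcal F$, some such problem has utility at most $(\rho_1+\varepsilon)U^*$ with probability at least $1/2-\varepsilon$.

When $\kappa=1$, the utilities can be taken bounded.

The construction uses pools of documents whose relevant members are either independent or highly redundant in a known matroid. The redundancy becomes visible only when a session has unusually many clicks, which is exponentially rare in the log. The learner must therefore guess which pools to promote.

## 6 The Cost of Near-Optimal Ranking

Proposition 7 makes no use of submodularity. For small regret and worst-case propensities, submodularity does not even improve the base of its exponential.

Let $n^*(s,\varepsilon)$ be the least $n$ for which some learner has expected regret at most $\varepsilon$ on all problems with bounded utilities, $|R|\le s$ and $|\mathcal F|=2$. The propensity curve is allowed to vary with the problem.

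**Theorem 11.** For all $B>1$ and $\gamma\in(0,1)$ there is $\varepsilon\in(0,1)$ such that, for all large $s$,
$$(4B-3)^{(1-\gamma)s}\le n^*(s,\varepsilon)\le25\,\varepsilon^{-2}(4B-3)^s.$$

Additional structure does help. Call a utility *feature-based* if it is a finite sum
$$f(T)=\sum_i\phi_i\Big(\sum_{a\in T}v_{ia}\Big),$$
where $v_{ia}\ge0$ and each $\phi_i$ is concave and nondecreasing with $\phi_i(0)=0$. Examples include the indicator of at least one click, weighted topic coverage and capped revenue.

**Theorem 12.** Fix a regular curve, $B>1$ and $\delta\in(0,1/2]$. There are positive constants $c_1,c_2$, depending only on these, with the following properties.

1. Some learner has expected regret at most $c_1(\log|\mathcal F|/n)^{(1-\delta)/(2B)}$ on every problem with bounded feature-based utilities.
2. For all large $n$, every learner has expected regret at least $c_2\,n^{-(1+\delta)/(2B)}$ on some such problem with $|\mathcal F|=2$.

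The upper bound does not depend on the load, the list length or the number of features.

## 7 Conclusion

For regular propensity curves, we have determined the fraction of the best submodular utility that can be learned from position-biased clicks uniformly in list length. A concave modification of IPS attains it, and exceeding it requires exponentially many sessions or more structure in the utility. The lower bounds are worst-case and use very long lists, so they do not predict performance on a particular log. Two questions remain open: the exact ratio when propensity ratios are bounded in only one direction, and which other natural utilities, such as maximum matchings, allow uniform consistency.

## A Proofs

We write $\mathrm{TV}$ for total variation distance and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ for squared Hellinger distance. We use that $\mathrm{TV}\le H$, that $H^2$ is convex and subadditive over products, and that pointwise
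$$(\sqrt P-\sqrt Q)^2\le\frac{(P-Q)^2}{P+Q}\le|P-Q|.$$

### A.1 Estimation and generalization

**Proof of Proposition 7.** Let $o_a$ indicate that $a$ is observed, and put $y_a=p_a^q/p_a^{\bar q}$. Then $\hat u(q)=F_R((o_ay_a)_a)$. Since $F_R$ is multilinear and the $o_a$ are independent, its mean is $F_R(p^q)$.

Boundedness gives $|\hat u(q)|\le\prod_{a\in C}(y_a+|1-y_a|)$. Given the session, the second moment of this product is
$$\prod_{a\in R}\big(1+4p_a^q(y_a-1)_+\big)\le V.$$
By Jensen's inequality, the same bound holds after averaging over $q\sim S(x)$.

For later use, consider any per-session scores that estimate each $U(S)$ with bias at most $\beta$ and second moment at most $V$. Clip them to $[-b,b]$, where $b=\sqrt{Vn/\log|\mathcal F|}$. This moves their means by at most $V/b$. By the maximal form of Bernstein's inequality [6, Chapter 2], the expected largest upward deviation of the clipped averages is at most
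$$\sqrt{\frac{2V\log|\mathcal F|}n}+\frac{2b\log|\mathcal F|}{3n}.$$
Comparing the empirical maximizer with $S^*$ gives
$$\mathbb E[\text{regret}]\le2\beta+5\sqrt{V\log|\mathcal F|/n}.\tag{3}$$
Here $\beta=0$. ∎

**Proof of Proposition 8.** The function $g$ is monotone and submodular, because every marginal value of $a$ under $f$ is at least $w_a$. Also $g\le\kappa f$, because
$$w(T)\ge(1-\kappa)\sum_{a\in T}f(\{a\})\ge(1-\kappa)f(T).$$

Fix a session, and let $G$ be the multilinear extension of $g$ on $R$. On $[0,1]^R$, each derivative $\partial_aG$ is nonnegative, is nonincreasing in every coordinate, and does not depend on coordinate $a$.

The set $C^0$ contains each $a\in R$ independently with probability $\underline p_a$. Hence
$$m_a:=\mathbb E\,\hat m_a=\underline p_a\,\partial_aG(\underline p).$$
Submodularity gives $\sum_a\hat m_a\le g(C^0)$, so $\sum_am_a\le G(\underline p)$.

Take queries $q,q'$ with lifts $t,t'$. Move from $\underline p$ to $p^q$ by raising one coordinate at a time in a fixed order. Let $\gamma_a$ be $\underline p_a$ times the derivative of $G$ along the step that raises $a$. Then $0\le\gamma_a\le m_a$, and
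$$G(p^q)=G(\underline p)+(B-1)\sum_a\gamma_at_a.\tag{4}$$

The point $y$ with $y_a=\underline p_a(1+(B-1)t_at'_a)$ lies below both $p^q$ and $p^{q'}$. Moving from $\underline p$ to $y$ in the same order meets derivatives at least as large as before. Thus
$$G(p^{q'})\ge G(y)\ge G(\underline p)+(B-1)\sum_a\gamma_at_at'_a.$$
The $\gamma_a$ do not depend on $q'$. Average over $q'\sim S'(x)$ and subtract $\alpha$ times (4):
$$\begin{aligned}\mathbb E_{q'}G(p^{q'})-\alpha G(p^q)&\ge(1-\alpha)G(\underline p)+(B-1)\sum_a\gamma_at_a(t_a^{S'}-\alpha)\\&\ge\sum_am_a\Big(1-\alpha-(B-1)t_a(\alpha-t_a^{S'})_+\Big).\end{aligned}$$

Now average over $q\sim S(x)$ and over sessions. Write $U=U_w+U_g$ according to $f=w+g$. The claim follows from $\mathbb E\,\hat w=U_w$ and
$$U_w(S)+\alpha U_g(S)\ge\big(1-\kappa(1-\alpha)\big)U(S).\qquad∎$$

**Proof of Theorem 9.** Write $t^*=t^{S^*}$ and define
$$Z(\lambda)=\hat w(\lambda)-\hat w(S^*)+\sum_{a\in C}\hat m_a\Big(1-\theta-(B-1)t_a^*(\theta-t_a^\lambda)_+\Big).$$
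The choice of $\theta$ ensures that, for all $t\ge0$,
$$(B-1)\,t\,(\theta-t)_+\le(B-1)\theta^2/4=1-\theta=\frac{\sqrt B-1}{\sqrt B+1}.\tag{5}$$
The derivative of (1) at $\hat\lambda$ in the direction of $S^*$ is nonpositive:
$$\frac1n\sum_i\Big[\hat w_i(S^*)-\hat w_i(\hat\lambda)+(B-1)\sum_a\hat m_{ia}(t_{ia}^*-t_{ia}^{\hat\lambda})(\theta-t_{ia}^{\hat\lambda})_+\Big]\le0.$$
Together with (5), this gives $\frac1n\sum_iZ_i(\hat\lambda)\ge0$.

Put $Y(\lambda)=\frac1n\sum_iZ_i(\lambda)-\mathbb EZ(\lambda)$. Proposition 8 with $\alpha=\theta$ yields $\rho U^*-U(\hat\lambda)\le\sup_\lambda Y(\lambda)$. Since $\sup_\lambda Y(\lambda)-Y(S^*)\ge0$ and $\mathbb EY(S^*)=0$,
$$\mathbb E\big(\rho U^*-U(\hat\lambda)\big)_+\le\mathbb E|Y(S^*)|+\mathbb E\sup_\lambda Y(\lambda).\tag{6}$$
By (5), $0\le Z(S^*)\le(1-\theta)f(C)\le(B-1)f(C)$. The first term of (6) is therefore at most $(B-1)/\sqrt n$.

For the second term, symmetrize with independent signs $\sigma_i$ and condition on the data, including the sets $C_i^0$. We can write $Z_i(\lambda)=\sum_{a\in C_i}h_{ia}(t_{ia}^\lambda)$, where $h_{ia}$ has Lipschitz constant at most
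$$\Lambda_{ia}=(B-1)(w_{ia}+\hat m_{ia})$$
and vanishes if $\Lambda_{ia}=0$. Moreover, $\Lambda_i:=\sum_a\Lambda_{ia}\le(B-1)f_{x_i}(C_i)$.

Discard sessions with $\Lambda_i=0$. In every other session, independently draw a document $a_i$ with probabilities $\Lambda_{ia}/\Lambda_i$. Jensen's inequality gives the first step below. The second is the contraction principle [14], which replaces each Lipschitz function in a Rademacher supremum by its Lipschitz constant times its argument:
$$\begin{aligned}\mathbb E\sup_\lambda\sum_i\sigma_iZ_i(\lambda)&\le\mathbb E\sup_\lambda\sum_i\sigma_i\frac{\Lambda_i}{\Lambda_{ia_i}}h_{ia_i}(t^\lambda_{ia_i})\\&\le\mathbb E\sup_\lambda\sum_i\sigma_i\Lambda_it^\lambda_{ia_i}\le\Big(2\log|\mathcal F|\sum_i\Lambda_i^2\Big)^{1/2}.\end{aligned}$$
The last step is the sub-Gaussian maximal inequality, since a linear function of $\lambda$ is maximized at a member of $\mathcal F$. By Assumption 5,
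$$\mathbb E\sup_\lambda Y(\lambda)\le2(B-1)\sqrt{2\log|\mathcal F|/n}.$$
Substituting in (6) and using $|\mathcal F|\ge2$ proves the first bound.

For $\hat S$, take $\alpha=2/(B+1)$. For $t,t^*\in[0,1]$ we have
$$t^*(\alpha-t)_+\le\alpha t^*(1-t)\le\tfrac\alpha2(1+t^*-t).$$
Consequently
$$1-\alpha-(B-1)t^*(\alpha-t)_+\ge\frac{B-1}{B+1}(t-t^*).$$
Redefine $Z(S)$ as the summand of (2) at $S$ minus its value at $S^*$. Proposition 8 gives $U(S)-\rho_1U^*\ge\mathbb EZ(S)$, and the empirical mean of $Z(\hat S)$ is nonnegative. The same Lipschitz bounds hold and $Z(S^*)=0$, so the preceding argument applies. ∎

### A.2 The matching lower bound

Identify a word $v\in[h]^D$ with the set $\{(d,v_d):d\in[D]\}$. The rank function in the next lemma is of the type introduced in [3]. Property (c) is what hides it from the log.

**Lemma 13.** For all $\delta,\eta\in(0,1)$ there is an integer $h$ such that the following holds for all integers $D\ge4/\delta$ and $0\le j\le D$. There are a monotone submodular function $r$ on subsets of $[D]\times[h]$, with $0\le r(T)\le\min\{|T|,D\}$, and distributions $\mu_0,\mu_1$ on words, such that:

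- (a) $r(T)=|T|$ for every subset $T$ of a word in the support of $\mu_1$;
- (b) $r(v)\le j+\delta D$ for every word $v$ in the support of $\mu_0$;
- (c) on any set of at most $j$ coordinates, the marginals of $\mu_0$ and $\mu_1$ are within $\eta^D$ in total variation.

**Proof.** Put $\gamma=\delta/4$, $\tau=\lceil1/\gamma\rceil$ and $M=\lceil h^{j+\gamma D}\rceil$. Choose $h$ so that $8\tau h^{-\gamma}\le\eta/4$ and $2h^{-\gamma/2}\le\eta/2$. Draw independent uniform words $A_1,\dots,A_M$, and write $A(J)=\bigcup_{i\in J}A_i$. Call a word $v$ *good* if
$$|v\cup A(J)|\ge D+(D-j-2\gamma D)|J|\quad\text{whenever }|J|\le2\tau.\tag{7}$$

*Most words are good.* Let $v$ be uniform, and fix $J$ of size $m\in[1,2\tau]$. Reveal $v$ and then the words of $J$, one symbol at a time. Each symbol repeats an earlier symbol in its coordinate with conditional probability at most $2\tau/h$. Failure of (7) requires more than $(j+2\gamma D)m$ repeats among $Dm$ symbols. This has probability at most
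$$2^{Dm}(2\tau)^{Dm}h^{-(j+2\gamma D)m}.$$
There are at most $(2h^{j+\gamma D})^m$ choices of $J$. The expected fraction of words that are not good is thus at most $\sum_{m\ge1}(\eta/4)^{Dm}\le\eta^D/2$.

*Marginals are nearly uniform.* Let $\mu_0$ be the empirical distribution of the $A_i$. On any set of at most $j$ coordinates, its expected distance from uniform is at most $\sqrt{h^j/M}\le h^{-\gamma D/2}$, by Cauchy–Schwarz. The sum over all such sets has expectation at most $2^Dh^{-\gamma D/2}\le\eta^D/2$.

Fix the $A_i$ so that this sum, plus the fraction of words that are not good, is at most $\eta^D$. Let $\mu_1$ be uniform on the good words. The triangle inequality gives (c).

*The rank function.* Let $b=\lceil j+3\gamma D\rceil\le j+\delta D$, and define
$$\Gamma(T,J)=|T\cup A(J)|-(D-b)|J|,\qquad r(T)=\min\Big\{D,\ \min_{|J|\le\tau}\Gamma(T,J)\Big\}.$$
A good word exists, so (7) gives $|A(J)|\ge(D-j-2\gamma D)|J|$ for $|J|\le2\tau$. Hence $\Gamma(T,J)\ge\gamma D|J|$ in that range. It follows that $r\ge0$, and that $r(T)\le\Gamma(T,J)$ for all $|J|\le2\tau$.

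The function $r$ is monotone, and taking $J=\emptyset$ gives $r(T)\le|T|$. If $r(T)=D$ or $r(T')=D$, the submodular inequality for $T,T'$ follows from monotonicity. Otherwise take minimizers $J,J'$. Then
$$r(T)+r(T')\ge\Gamma(T\cup T',J\cup J')+\Gamma(T\cap T',J\cap J')\ge r(T\cup T')+r(T\cap T').$$

Finally, $r(A_i)\le\Gamma(A_i,\{i\})=b$, which is (b). For good $v$, inequality (7) gives $r(v)=D$. For $T\subseteq v$ we then have $D\le r(T)+|v\setminus T|$, which gives (a). ∎

A *pool* is a finite set of documents, each with two ranks reserved for it. Their propensities satisfy $p_a^-\le p_a^+\le Bp_a^-$. A query *promotes* the pool by placing every member at its better rank, and otherwise places every member at its worse rank. Unused ranks are filled with documents that are never relevant and have no value. Queries of this form satisfy the ratio condition of Assumption 5.

**Lemma 14.** For a regular curve and $0<\delta<1-1/B$, there is an infinite family of disjoint pairs of ranks whose propensities satisfy
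$$p^+\le\delta^2,\qquad p^+/B\le p^-\le(1/B+\delta)p^+,\qquad\sum p^+=\infty.$$

**Proof.** The ratios $\varrho_k=p_{k+1}/p_k$ are below 1 because $p_k\to0$, and they tend to 1 because $\sum p_k=\infty$. Let $\sigma(k)=\max\{l:p_l\ge p_k/B\}\ge k$. Then $p_{\sigma(k)+1}\ge\varrho_kp_k/B=p_{k+1}/B$, so $\sigma$ is strictly increasing. Also $p_{\sigma(k)}<p_k/(B\varrho_k)$.

For all large $k$, therefore, $\sigma(k)>k$ and the pair $(k,\sigma(k))$ satisfies the required inequalities. Viewed as edges, these pairs form disjoint paths. Alternate edges split them into two matchings, and at least one matching has $\sum p_k=\infty$. ∎

**Proof of Theorem 10.** Fix integers $1\le K'<K$ and put $\varphi=K'/K$. Fix a small $\delta<\min\{1/4,1-1/B\}$, and let
$$D=\lfloor L/(K\delta)\rfloor,\qquad\ell=\delta D,\qquad j=\lfloor(1/B+2\delta)\ell\rfloor.$$
Take $L$ large, so that in particular $\ell\ge\delta^{-2}$. Apply Lemma 13 with $\delta^2$ in place of $\delta$ and with $\eta=1/e$. Below, $O(\cdot)$ hides only absolute constants.

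*The problems.* Using Lemma 14, build $K$ disjoint pools $\mathcal A_1,\dots,\mathcal A_K$. Each consists of $Dh$ blocks indexed by $[D]\times[h]$, and each block has $\sum p_a^+\in[\delta-\delta^2,\delta]$. For a set $T$ of documents, let $T_i\subseteq[D]\times[h]$ list the blocks of pool $i$ that $T$ meets. Define
$$f(T)=\frac1{K(\ell+1)}\sum_{i=1}^K\Big[(1-\kappa)|T\cap\mathcal A_i|+\kappa\min\{\ell,r(T_i)\}\Big].$$
This function is monotone and submodular, has curvature at most $\kappa$, and is bounded when $\kappa=1$.

Let $q_P$ promote exactly the pools in $P$. The candidates are $q_\emptyset$ and all $q_P$ with $|P|=K'$. The class $\mathcal F$ consists of the point masses on these queries. The logged query is always $q_\emptyset$.

A hidden set $\Theta$ of $K'$ pools is *rich*, and the other pools are *redundant*. In each session, every pool independently draws a word, from $\mu_1$ if it is rich and from $\mu_0$ if it is redundant. The relevant documents are those in the $D$ blocks named by that word.

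Given $R$, each pool receives at most $\ell$ clicks in expectation, and its number of clicks has second moment at most $(\ell+1)^2$. Thus the load is at most $L$, $\mathbb Ef(C)^2\le1$, and $U\le1$.

*The log hides $\Theta$.* Under $q_\emptyset$, a relevant block receives a click with probability at most $\bar p=(1/B+\delta)\delta$. We can therefore generate the clicks of a pool in two stages. First activate each coordinate $d\in[D]$ independently with probability $\bar p$, independently of the word. An inactive coordinate produces no clicks. An active coordinate produces clicks from a distribution that depends only on $(d,v_d)$.

The number of active coordinates has mean $(1/B+\delta)\ell$. By Hoeffding's inequality, it exceeds $j$ with probability at most $e^{-2\delta^4D}$. By Lemma 13(c), the click distributions of a pool in its rich and redundant states are therefore within
$$e^{-D}+e^{-2\delta^4D}\le2e^{-\delta^4D}\tag{8}$$
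in total variation.

Put $c=\delta^3/(2K)$. For $n\le e^{cL}$ and large $L$, the whole log under any $\Theta$ is within $2nKe^{-\delta^4D}\le\delta$ of the *null* log, in which all pools are redundant.

*Utilities.* The expected number of clicks in a pool is $\ell(1+O(\delta))$ if it is promoted, and $\ell(1/B+O(\delta))$ otherwise. A relevant block of total propensity $y\le\delta$ is hit with probability between $y-y^2/2$ and $y$. The same estimates therefore hold for the number $X$ of blocks hit. Given the word, $X$ has mean and variance at most $\ell$, so truncating it at $\ell$ changes its mean by at most $\sqrt\ell\le\delta\ell$.

For a rich pool, $r(T_i)=X$ by Lemma 13(a). For a redundant pool, $r(T_i)\le(1/B+3\delta)\ell$ by Lemma 13(b). In the other direction, (8) shows that an unpromoted redundant pool has
$$\mathbb E\min\{\ell,r(T_i)\}\ge\ell\,(1/B-O(\delta)).$$
Promotion cannot lower this value. Thus the rank term is $\ell(1+O(\delta))$ for a promoted rich pool, and $\ell(1/B+O(\delta))$ in every other case. Summing over pools,
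$$U(q_P)=\frac1B+\frac{B-1}{BK}\Big((1-\kappa)|P|+\kappa|P\cap\Theta|\Big)+O(\delta).\tag{9}$$
In particular, $U^*=(1+(B-1)\varphi)/B+O(\delta)$, which is at least $1/(2B)$ for small $\delta$.

*Part 1.* Let $\Theta$ be uniformly random. Under the null log, the learner's output is independent of $\Theta$, so a query $q_P$ drawn from it has $\mathbb E|P\cap\Theta|\le\varphi^2K$. Passing to the true log changes expected utility by at most $\delta$. By (9), for some $\Theta$ the ratio of expected utility to $U^*$ is at most
$$1-\kappa\,\frac{(B-1)\varphi(1-\varphi)}{1+(B-1)\varphi}+O(B\delta).$$
At $\varphi=1/(1+\sqrt B)$, the main term equals $\rho$. Choose $K'/K$ close to this value, and then choose $\delta$ small.

*Part 2.* Take $K=2$ and $K'=1$. Under the null log, the returned query has $P\cap\Theta=\emptyset$ with probability at least $1/2$. For some $\Theta$, this event therefore has probability at least $1/2-\delta$ under the true log. On that event, (9) bounds the ratio by
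$$\frac{2+(B-1)(1-\kappa)}{B+1}+O(B\delta)=\rho_1+O(B\delta).\qquad∎$$

### A.3 The base of the exponential

We first reduce learning to a test between two distributions.

**Lemma 15.** Consider a pool with a bounded utility $f_0$ and two distributions $\nu_\pm$ of its relevant set. Suppose its expected utility when promoted is larger by at least $\Delta$ under $\nu_+$. Suppose its two click distributions when unpromoted have Hellinger distance at most $H<\Delta$. Let $a_0$ be one further document, with its own pair of ranks and $d=p_{a_0}^+-p_{a_0}^->0$.

Then there are two problems with bounded utilities and $|\mathcal F|=2$ such that, for $n\le1/(4H^2)$, every learner has expected regret at least $d(\Delta-H)/32$ on one of them. In each session, $R$ is either $\{a_0\}$ or a draw from $\nu_\pm$. The utility is feature-based if $f_0$ is.

**Proof.** Let $g_\pm\in[0,1]$ be the expected gain from promoting the pool under $\nu_\pm$. Then $g_+-g_-\ge\Delta-H$. Let the two kinds of session be equally likely, and set
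$$f(T)=\frac d2f_0(T\setminus\{a_0\})+\frac{g_++g_-}4\,\mathbf 1\{a_0\in T\}.$$
The logged query promotes nothing. The class contains $q_1$, which promotes only the pool, and $q_2$, which promotes only $a_0$. Both are at least as good as the logged query, and
$$U(q_1)-U(q_2)=\pm\,d\,(g_+-g_-)/8.$$
The two logs are within $\sqrt n\,H\le1/2$ in total variation. Under one of the two hypotheses, a query drawn from the learner's output therefore differs from the optimal query with probability at least $1/4$. ∎

Put $b=1/B$ and $\Lambda=4B-3$, and let $P_m$ denote the $\mathrm{Bin}(m,b)$ distribution. For a function $\psi$ on $\{0,\dots,s\}$, write
$$\bar\psi(m)=\sum_lP_m(l)\psi(l),\qquad\|\psi\|^2=\sum_lP_s(l)\psi(l)^2.$$

**Lemma 16.** Let $\alpha=(2B-1)/(4B-3)$ and $\gamma\in(0,1)$. There is $\beta\in(0,\alpha)$ such that the following holds for all large $s$, with $j=\lfloor(\alpha-\beta)s\rfloor$. If $\psi$ vanishes on $\{0,\dots,j\}$ and
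$$\big|\bar\psi(m)-(m-j)_+/s\big|\le\beta/10\quad\text{for all }m\le s,$$
then $\|\psi\|^2>\Lambda^{(1-\gamma)s}$.

**Proof.** Let $X\sim\mathrm{Bin}(s,\alpha)$ and $\Xi(z)=\mathbb E[\bar\psi(X)z^{X-j}]$. This is a polynomial, because $\bar\psi(m)=0$ for $m\le j$. The binomial theorem gives
$$z^j\,\Xi(z)=\sum_l\binom sl(b\alpha z)^l\big((1-b)\alpha z+1-\alpha\big)^{s-l}\psi(l).$$
On $|z|=1$, Cauchy–Schwarz yields
$$|\Xi(z)|^2\le\|\psi\|^2\,\omega(z)^s,\qquad\omega(z)=b\alpha^2+\frac{|(1-b)\alpha z+1-\alpha|^2}{1-b}.$$
Our choice of $\alpha$ makes $\omega(-1)=1/\Lambda$. Fix a closed arc $E$ around $-1$, of normalized length $|E|>0$, on which $\omega\le\Lambda^{-(1-\gamma/2)}$. This arc does not depend on $\beta$.

As $s\to\infty$, $(X-j)/s\to\beta$ in probability. For large $s$ we therefore have $|\Xi|\le2\beta$ on the unit disc. At $z_0=1-1/(\beta s)$ we have
$$\Xi(z_0)\ge\beta/e-\beta/10-o(1)\ge\beta/4.$$
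The function $\log(|\Xi|/(2\beta))$ is subharmonic and nonpositive on the disc. The Poisson kernel at $z_0$ is at least $1/(2\beta s)$. Hence
$$-\log8\le\frac{|E|}{2\beta s}\,\log\max_E\frac{|\Xi|}{2\beta}.$$
Combining the two estimates gives
$$\|\psi\|^2\ge4\beta^2\,8^{-4\beta s/|E|}\,\Lambda^{(1-\gamma/2)s}.$$
Choose $\beta$ small and then $s$ large. ∎

**Proof of Theorem 11.** The upper bound follows from Proposition 7.

For the lower bound, take $\beta,j$ from Lemma 16 and put $M=\Lambda^{(1-\gamma)s/2}$. Consider all vectors $\bar\psi+e$ in which $\psi$ vanishes on $\{0,\dots,j\}$, $\|\psi\|\le M$ and $\|e\|_\infty\le\beta/10$. They form a compact convex set that does not contain $((m-j)_+/s)_m$. By separation, there is $\xi\in\mathbb R^{s+1}$ with $\|\xi\|_1=1$ and
$$\sum_m\xi_m\frac{(m-j)_+}s>\frac\beta{10}+M\Big(\sum_{l>j}\frac{\tilde\xi_l^{\,2}}{P_s(l)}\Big)^{1/2},\qquad\tilde\xi_l=\sum_m\xi_mP_m(l).\tag{10}$$
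The left side is at most 1, so the sum over $l>j$ is at most $M^{-2}$.

Apply Lemma 13 with $D=s$, $\delta=\beta/20$ and $\eta=1/\Lambda$. Take $[s]\times[h]$ as a pool, with $f_0=r/s$. Give these documents, and $a_0$, the propensities $p^+=1$ and $p^-=1/B$.

For a distribution $\mu$ on words, let $\mu^{(m)}$ be the distribution of a uniform $m$-subset of a word drawn from $\mu$. With $\bar\mu=(\mu_0+\mu_1)/2$, define
$$\nu_\pm=\frac12\bar\mu^{(s)}+\sum_m\Big[\frac{|\xi_m|}2\bar\mu^{(m)}\pm\frac{\xi_m}4\big(\mu_1^{(m)}-\mu_0^{(m)}\big)\Big].$$
Each bracket is a nonnegative measure. Hence $\nu_\pm$ are probability distributions on sets of size at most $s$.

*The utility gap.* The mean of $r$ under $\mu_1^{(m)}$ is $m$. Under $\mu_0^{(m)}$ it is at most $\min\{m,j\}+\delta s$, by Lemma 13(b). It is at least $\min\{m,j\}-s\eta^s$, by monotonicity and Lemma 13(a) and (c). For large $s$ we have $\eta^s\le\delta$, so (10) gives
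$$\Delta\ge\tfrac12(\beta/10-\delta)=\beta/40.$$

*The click distributions.* Independent observation at rate $b$ maps $\mu^{(m)}$ to $\sum_lP_m(l)\mu^{(l)}$. On sets of size $l$, the two click distributions differ by $\frac12\tilde\xi_l(\mu_1^{(l)}-\mu_0^{(l)})$, and their sum is at least $P_s(l)\bar\mu^{(l)}$.

Each size $l>j$ therefore contributes at most $\tilde\xi_l^{\,2}/P_s(l)$ to $H^2$. By Lemma 13(c), each size $l\le j$ contributes at most $|\tilde\xi_l|\eta^s$. Since $\sum_l|\tilde\xi_l|\le1$,
$$H^2\le M^{-2}+\eta^s\le2\Lambda^{-(1-\gamma)s}.$$

For large $s$, Lemma 15 now gives regret greater than $\varepsilon=(1-1/B)\beta/2000$ whenever $n\le\Lambda^{(1-\gamma)s}/8$. Running the argument with $\gamma/2$ absorbs the factor 8. ∎

### A.4 Feature-based utilities

**Proof of Theorem 12, part 1.** On the finitely many values that its argument takes, each $\phi_i$ agrees with a nonnegative combination of functions $v\mapsto\min\{1,v/v'\}$. Here $v'$ ranges over the positive values taken, and all the coefficients together sum to $f(\mathcal A)\le1$. For $v\ge0$, the Fourier transform of the Fejér density gives
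$$\min\{1,v\}=\int_{\mathbb R}(1-e^{\mathrm i\omega v})\,\frac{1-\cos\omega}{\pi\omega^2}\,d\omega.$$
Hence
$$f(T)=\int\Big(1-\prod_{a\in T}z_a\Big)\nu(dz)$$
for a positive measure $\nu$ of mass $f(\mathcal A)$ on vectors with all $|z_a|=1$.

Fix a session and a query $q$. If $z_a\ne1$, then $2/(1-z_a)=1+\mathrm i\tau_a$ for a real $\tau_a$, and we set $y_a(\zeta)=2p_a^q/(\zeta+\mathrm i\tau_a)$. If $z_a=1$, we set $y_a=0$. For $\operatorname{Re}\zeta>0$, define
$$\Psi(\zeta)=\int\prod_{a\in R}\big(1-y_a(\zeta)\big)\,\nu(dz),\qquad\hat\Psi(\zeta)=\int\prod_{a\in C}\Big(1-\frac{y_a(\zeta)}{p_a^{\bar q}}\Big)\nu(dz).$$
Then $\mathbb E\hat\Psi=\Psi$. Since $y_a(1)=p_a^q(1-z_a)$, we also have $F_R(p^q)=f(\mathcal A)-\Psi(1)$.

For $u\ge0$, the inequality $|1-2u/(\zeta+\mathrm i\tau)|\le1$ holds whenever $\operatorname{Re}\zeta\ge u$. It follows that $|\hat\Psi|\le1$ on the line $\operatorname{Re}\zeta=B$. It also follows that the analytic function $\Psi$ is bounded on $\operatorname{Re}\zeta\ge\delta$ by
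$$M_\delta=(1+2/\delta)^{|\{k\,:\,p_k>\delta\}|}<\infty.$$

For $T\ge0$, let $\Omega(\zeta)=e^{T(\zeta-1)}/(\zeta(\zeta-1))$. The residue theorem gives
$$\Psi(1)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=B}\Psi\,\Omega\,d\zeta-\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=\delta}\Psi\,\Omega\,d\zeta.$$
Use the score
$$f(\mathcal A)-\operatorname{Re}\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=B}\hat\Psi\,\Omega\,d\zeta.$$
Its bias is at most $M_\delta e^{-T(1-\delta)}/(2\delta)$, and its magnitude is at most $1+e^{T(B-1)}/(2(B-1))$. Apply (3) with $e^T=(n/\log|\mathcal F|)^{1/(2B)}$. If $n<\log|\mathcal F|$, the claim is trivial because regret is at most 1. ∎

**Proof of Theorem 12, part 2.** We build a pair of Poisson mixtures and then realize them by a pool. Fix a small $\beta\in(0,1/2]$ and a large integer $k$. Below, $c$ denotes positive constants independent of $k$.

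*The mixtures.* Let $\mu$ be the Gamma distribution with shape $k$ and rate $\beta$. Let $N_t$ be the distribution of $\mathrm{Poi}(tv)$ when $v\sim\mu$, and put $\xi_t=(\beta+t)/(\beta+t-\mathrm i\beta)$. The Gamma integral and the negative binomial generating function give
$$\int\mathrm{Poi}(tv)(l)\,e^{\mathrm i\beta v}\mu(dv)=N_t(l)\,\xi_t^{\,l+k},\qquad\sum_lN_t(l)\,|\xi_t|^{2(l+k)}=\Big(1+\frac\beta{\beta+t}\Big)^{-k}.\tag{11}$$

The mean of $N_1$ is $k/\beta$. By Markov's inequality, some $m\le(1+\beta)k/\beta$ has $N_1(m)\ge c/k$. For large $k$ we have $m\ge2$, because $N_1(0)+N_1(1)$ is exponentially small. The upper bound on $m$ implies $|\xi_1|^{m+k}\ge e^{-\beta k/2}$.

Choose a unit complex number $u$ with $u\,\xi_1^{m+k}>0$, and set
$$\mu_\pm(dv)=\Big(1\pm\tfrac12\operatorname{Re}\big[u\,(e^{\mathrm i\beta v}-\xi_0^k)\big]\Big)\mu(dv).$$
These are probability measures, since $\int e^{\mathrm i\beta v}\mu(dv)=\xi_0^k$. Their Poisson mixtures at scale $t$ have sum $2N_t$ and difference
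$$d_t(l)=N_t(l)\operatorname{Re}\big[u\,(\xi_t^{\,l+k}-\xi_0^k)\big].$$
Now $|\xi_0|^{2k}=2^{-k}$, so by (11) the mixtures at scale $1/B$ satisfy
$$H^2\le2e^{-\chi k},\qquad\chi=\log\Big(1+\frac{\beta B}{1+\beta B}\Big).$$
At scale 1 we have $d_1(m)\ge c\,e^{-\beta k/2}/k$.

*The utility.* For every integer $l\ge0$,
$$\mathbf 1\{l=m\}=2\min\{l,m\}-\min\{l,m-1\}-\min\{l,m+1\}.$$
For some $m'\in\{m-1,m,m+1\}$, the means of $\min\{1,l/m'\}$ under the two mixtures at scale 1 therefore differ by at least $c\,e^{-\beta k/2}/k^2$. Take $f_0(T)=\min\{1,|T|/m'\}$. Exchange the labels $\pm$ if necessary, so that $\mu_+$ gives the larger mean.

*The pool.* Give $a_0$ a fixed pair of consecutive ranks whose propensity ratio lies in $(1,B]$. From other ranks, use Lemma 14 with a parameter $\delta'$ to build a pool with $A:=\sum_ap_a^+\in[A_0,A_0+1]$. To generate $R$, draw $v\sim\mu_\pm$ and make each document relevant independently with probability $\min\{1,v/A\}$.

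We use the bound $\mathrm{TV}(\mathrm{Bern}(y),\mathrm{Poi}(y'))\le y^2+|y-y'|$. Given $v\le A$, the unpromoted click indicators are jointly within $2\delta'A$ of independent Poisson variables with means $vp_a^+/(AB)$. The total of these variables is $\mathrm{Poi}(v/B)$, and their distribution given the total does not depend on $v$. Likewise, the number of clicks under promotion is within $\delta'A$ of $\mathrm{Poi}(v)$.

Taking $A_0$ large and then $\delta'$ small therefore gives a pool with
$$H^2\le3e^{-\chi k},\qquad\Delta\ge c\,e^{-\beta k/2}/k^2.$$

Set $k=\lceil\log(12n)/\chi\rceil$. Then $H^2\le1/(4n)$ and $\Delta\ge c\,n^{-\beta/(2\chi)}/\log^2n$. As $\beta\to0$ we have $\beta/\chi\to1/B$. Choose $\beta$ so that $\beta/\chi<\min\{1,(1+\delta)/B\}$. Then $H=o(\Delta)$, and Lemma 15 gives the claim. ∎
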